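# Asynchronous Newton-Raphson Consensus under Random Gossip: Step Sizes Governed by the Homogenization Time of the Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Asynchronous Newton-Raphson Consensus of Zanella et al. (2012) for $C^4$ local costs with positive definite Hessians, under i.i.d. pairwise gossip with weight $1/2$. Existing guarantees require the estimates to move slowly compared with network-wide consensus. We show that it suffices, up to logarithmic factors and a degree parameter, that they move slowly compared with a *homogenization time* of the costs. This time is at most of the order of the mixing time and can be exponentially smaller. Convergence is then exponential with probability at least $1-\delta$. It is semi-global if all agents are equally likely to be activated, and local otherwise. In particular, if the costs are assigned at random to the $N$ nodes of a bounded-degree graph running standard gossip, a step size $1/\mathrm{polylog}(N/\delta)$ suffices, however slowly the graph mixes. An example on rings shows that the step size condition is sharp, up to logarithmic factors, for keeping the curvature estimates positive. A second example refutes the almost sure version of the semi-global theorem conjectured by Zanella et al.

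**Keywords:** second order methods, distributed minimization, randomized gossip, separation of time scales

## 1. INTRODUCTION

When a network minimizes a sum of private costs, the local estimates move while information spreads. The usual way to guarantee convergence is to make the first process slower than the second. On large sparse networks this is expensive: a ring of $N$ agents mixes only after order $N^2$ exchanges per agent. Three lines of work bear on whether this price must be paid.

*Newton-type methods.* The Newton-Raphson Consensus (NRC) was introduced in Zanella et al. (2011). Its asynchronous version (ANRC) is due to Zanella et al. (2012), whose Thms. 6 and 7 give semi-global and local exponential stability for scalar costs, deterministic schedules and a sufficiently small step $\varepsilon$. Their Remark 9 conjectures almost sure analogues under i.i.d. activations. Varagnolo et al. (2016) prove global results for the synchronous scheme. They suggest keeping $\varepsilon$ below the spectral gap, and observe that larger values can work for nearly quadratic costs. Bof et al. (2019) prove local stability over lossy directed networks, again by separating time scales. For the related Network-GIANT method, Das et al. (2026) certify steps proportional to the squared spectral gap. Other recent schemes run inner consensus loops between Newton steps (Agafonov et al., 2026; Hu et al., 2026).

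*First order methods.* Gradient tracking converges linearly over time-varying and asynchronous networks, with step size bounds that deteriorate with the network (Nedić et al., 2017; Tian et al., 2020). Some primal-dual methods admit network-independent steps, with rates depending on the condition number (Li et al., 2019). Closest to us in spirit, Vogels et al. (2023) show that synchronous decentralized SGD needs agreement only among nearby agents. With heterogeneous costs and a constant step, that method does not reach the exact minimizer.

*Averaging.* Elboim et al. (2025) show that pairwise gossip started from bounded i.i.d. values reaches approximate consensus in polylogarithmic time on every graph. In their setting the data are fixed and independent of the activations. In ANRC the data being averaged are produced by a nonlinear feedback loop and depend on all past activations.

Our aim is to remove the separation from network-wide mixing without adding safeguards or inner loops to ANRC. We work with convex local costs on $\mathbb R^d$ and i.i.d. gossip with weight $1/2$. We introduce a homogenization time $T$, which measures how fast local averages of the costs approach the global average. We prove that steps up to $1/(T+\Delta)$, divided by a polylogarithmic factor, give exponential convergence with high probability. Here $\Delta$ is a degree parameter. The result is semi-global under uniform agent activation and local otherwise.

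For randomly assigned costs on a ring, this raises the admissible step from the order $N^{-2}$ dictated by time-scale separation to $1/\mathrm{polylog}\,N$. To our knowledge, it is the first guarantee for a Newton-type tracking method with heterogeneous non-quadratic costs whose step size depends only logarithmically on the mixing time.

Sec. 2 states the problem and Sec. 3 fixes the notation. Sec. 4 describes the ideal flow and defines $T$. Sec. 5 contains the algorithm and the main theorem, Sec. 6 two examples showing its limits, and Sec. 7 some open questions. The proofs are in the appendices.

## 2. PROBLEM FORMULATION

There are $N\ge2$ agents, and agent $i$ holds a cost $f_i:\mathbb R^d\to\mathbb R$. The agents seek

$$x^*:=\arg\min_x\bar f(x),\qquad \bar f:=\frac1N\sum_{i=1}^Nf_i .$$

**Assumption 1 (convexity).** Each $f_i$ is $C^4$ with $\nabla^2f_i\succ0$ everywhere, and $\bar f$ has a minimizer.

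At step $k=1,2,\dots$ an agent $v(k)$ wakes up and contacts an agent $u(k)\ne v(k)$.

**Assumption 2 (random activation).** The pairs $(v(k),u(k))$ are i.i.d., and those of positive probability form a connected undirected graph. For some $\beta\ge1$, all the rates $\nu_i:=N\,\mathbb P(v(k)=i)$ lie in $[1/\beta,\beta]$.

The activation is *uniform* if $\beta=1$. The main example is *standard gossip* on a connected graph, where a uniformly chosen agent contacts a uniformly chosen neighbor.

## 3. NOTATION

Bold symbols are arrays with one entry per agent. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\boldsymbol\xi\|:=\max_i|\xi_i|$. For an $N\times N$ matrix, $\|\cdot\|$ is the largest absolute row sum. We set

$$h_i(x):=\nabla^2f_i(x),\qquad g_i(x):=h_i(x)x-\nabla f_i(x),\qquad w_i:=(g_i,h_i).$$

The array $\boldsymbol w(\boldsymbol x)$ has entries $w_i(x_i)$, and similarly for $\boldsymbol g$ and $\boldsymbol h$. The gossip matrices are

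$$b(k):=e_{v(k)}-e_{u(k)},\qquad P(k):=I-\tfrac12b(k)b(k)^T,\qquad \bar P:=\mathbb EP(k)=:I-A .$$

We also set $J:=\mathbb 1\mathbb 1^T/N$ and $\Phi(k,s):=P(k)\cdots P(s+1)$, with $\Phi(k,k)=I$.

Two parameters describe the network.

- The *mixing time* is $\tau:=n_*/N$, where $n_*$ is the least $n$ with $\|\bar P^n-J\|\le1/e$.
- The *degree parameter* $\Delta$ is the least number $\Delta\ge1$ such that either $\Delta\ge\tau$, or the unordered pairs activated with probability at least $1/(N\Delta)$ form a connected graph.

For standard gossip, $\Delta$ is at most the maximum degree $d_{\max}$.

## 4. DISTRIBUTED NEWTON-RAPHSON CONSENSUS: THE IDEAL FLOW

If network averages were available instantly, NRC with a small step would follow the slow dynamics (Zanella et al., 2011; Varagnolo et al., 2016)

$$\dot{\hat x}_i=\nu_i(\hat m-\hat x_i),\qquad \hat m:=\Big(\sum_jh_j(\hat x_j)\Big)^{-1}\sum_jg_j(\hat x_j),\qquad \hat{\boldsymbol x}(0)=\boldsymbol x_0. \tag{1}$$

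**Assumption 3 (ideal flow).** For some $R\ge1$, the solution of (1) satisfies $\|\hat{\boldsymbol x}(t)-x^*\mathbb 1\|\le Re^{-t/R}$ for all $t\ge0$.

This holds automatically in both regimes considered by Zanella et al. (2012).

**Theorem 4.** Let Ass. 1 hold.

(a) If $\beta=1$, then for every $r$ there is $R$ such that Ass. 3 holds whenever $\|\boldsymbol x_0-x^*\mathbb 1\|\le r$. If the $f_i$ are $\mu$-strongly convex, one can take $R=1+r+(1+r)M_r/\mu$, where $M_r$ bounds their gradients and Hessians within distance $r$ of $x^*$.

(b) For every $\beta$, Ass. 3 holds with $R=2\beta$ whenever $\boldsymbol x_0$ is close enough to $x^*\mathbb 1$.

Let $\mathcal B$ be the closed ball of radius $R+1$ around $x^*$. Fix $\mu,M>0$ such that, on $\mathcal B$, every $f_i$ satisfies $\nabla^2f_i\succeq\mu I$ and has derivatives of orders one to four bounded by $M$. **From now on $c$, $C$ and the constants in $O(\cdot)$ depend only on $(d,\beta,R,\mu,M)$.** They do not otherwise depend on $N$ or on the network.

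Both (1) and the algorithm below commute with translations of $\mathbb R^d$. In coordinates with origin at $x^*$, define the *homogenization time*

$$T:=\sup_{n\ge1,\ t\ge0}\ \frac nN\,\big\|(\bar P^n-J)\,\boldsymbol w(\hat{\boldsymbol x}(t))\big\|^4. \tag{2}$$

Thus $n$ steps of mean gossip bring the data along the ideal flow within $(NT/n)^{1/4}$ of their network average.

**Proposition 5.** Let Ass. 1–3 hold and let $\delta\in(0,1)$.

(a) For every placement of the costs, $T\le C\tau$.

(b) If $\beta=1$ and the pairs $(f_i,x_i(0))$ are assigned to the agents by a uniformly random permutation, then $T\le C\Delta\log^2(Nn_*/\delta)$ with probability at least $1-\delta$.

## 5. ASYNCHRONOUS NEWTON-RAPHSON CONSENSUS

**Algorithm 1 (ANRC).** Fix $\varepsilon\in(0,1)$ and set $\boldsymbol x(0)=\boldsymbol x_0$, $\boldsymbol y(0)=\boldsymbol g(\boldsymbol x_0)$, $\boldsymbol z(0)=\boldsymbol h(\boldsymbol x_0)$. At step $k$, with $v=v(k)$:

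1. *(exchange)* Set $\tilde{\boldsymbol y}=P(k)\boldsymbol y(k-1)$ and $\tilde{\boldsymbol z}=P(k)\boldsymbol z(k-1)$.
2. *(local guess)* Set $m(k)=\tilde z_v^{-1}\tilde y_v$ and $x_v(k)=(1-\varepsilon)x_v(k-1)+\varepsilon m(k)$. The other guesses do not change.
3. *(tracking)* Set $(\boldsymbol y(k),\boldsymbol z(k))=(\tilde{\boldsymbol y},\tilde{\boldsymbol z})+\boldsymbol w(\boldsymbol x(k))-\boldsymbol w(\boldsymbol x(k-1))$.

For $d=1$ this is Alg. 2 of Zanella et al. (2012) with gossip weight $1/2$ and each increment entered exactly once, as in Bof et al. (2019). Read literally, the recursion printed in the former paper would drop an increment whenever its owner is not on the next active edge.

**Theorem 6 (stability beyond time-scale separation).** Let Ass. 1–3 hold and let $\delta\in(0,1)$. Suppose that

$$\varepsilon\le\bar\varepsilon:=\frac{c}{(T+\Delta)\,\log^{67}(Nn_*/\delta)}, \tag{3}$$

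and set

$$\ell:=\log\frac{Nn_*}{\varepsilon\delta},\qquad k_*:=\Big\lceil\frac{N\ell^9}{\varepsilon}\Big\rceil,\qquad \gamma:=\frac1{16N}\min\Big\{\frac1\tau,\frac\varepsilon\beta\Big\}.$$

Then, with probability at least $1-\delta$, Alg. 1 is well defined and, for all $k\ge0$ and all $i$,

$$z_i(k)\succeq\frac\mu2I,\qquad |x_i(k)-x^*|\le C\Big(1+\frac{\varepsilon k}N\Big)^{-1/4}e^{-\gamma(k-k_*)_+}. \tag{4}$$

**Corollary 7 (randomly placed costs).** Consider standard gossip on any connected graph. Take any costs satisfying Ass. 1 and any initial points. Assign the pairs $(f_i,x_i(0))$ to the nodes by a uniformly random permutation, independent of the activations. If

$$\varepsilon\le\frac{c}{d_{\max}\log^{69}(N/\delta)},$$

then (4) holds for all $k$ and $i$ with probability at least $1-2\delta$.

Consider bounded-degree graphs with $R,\mu,M,\delta$ fixed, and take the largest step that the corollary allows. Any fixed accuracy is then reached by all agents after $\mathrm{polylog}\,N$ activations per agent. On rings and grids this happens long before the network mixes. Moreover, if $N\tau\ge k_*$, as on large rings and grids, the error is at most $Ce^{-k/(16N\tau)}$ for all $k$. This exponent does not depend on the costs, and the prefactor does not depend on $N$.

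**Remark 8.** By Thm. 4 and Prop. 5(a), Thm. 6 contains high-probability versions of both stability theorems of Zanella et al. (2012), for every placement of the costs. Their bounds carry a factor $\|\boldsymbol x_0-x^*\mathbb 1\|$, which cannot appear in (4). Indeed, from $\boldsymbol x_0=x^*\mathbb 1$ the first active agent moves unless $\nabla f_{v(1)}(x^*)+\nabla f_{u(1)}(x^*)=0$.

**Remark 9.** We do not treat deterministic schedules, other gossip weights or non-convex local costs. The constants and logarithmic exponents are not optimized, so the gain over time-scale separation is asymptotic in $N$.

## 6. EXAMPLES

The first example shows that the dependence on $T$ in (3) is sharp up to logarithms. Let $d=1$ and $H=10^6$. Let $\chi$ be smooth and non-increasing, equal to $H$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define two costs by

$$f_A''=\chi,\quad f_A'(0)=-3H,\qquad f_B(x)=\tfrac12(x-3)^2 .$$

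**Proposition 10.** Consider standard gossip on a ring of $N$ agents, where $2L$ divides $N$. Let arcs of $L$ agents hold $f_A$ and $f_B$ alternately, and let $\boldsymbol x_0=\boldsymbol 0$. Then $R,\mu,M$ can be chosen independently of $N$ and $L$, and $T+\Delta\le CL^2$. If $\varepsilon=L^{-2}$, the probability that some $z_i(k)\le0$ tends to one as $N\to\infty$ with $L^2/\log N\to\infty$.

For $L=N/2$, conclusion (4) therefore fails at $\varepsilon=4/N^2$. After the same costs are shuffled, it holds at $\varepsilon=1/\mathrm{polylog}\,N$. The proposition concerns the sign of the curvature estimates and does not assert divergence.

The second example shows that $\delta$ cannot be zero.

**Proposition 11.** Consider standard gossip on the path $2-1-3$, with $f_1=7e^x$, $f_2=f_3=x^2/2$ and $\boldsymbol x_0=\boldsymbol 0$. There are arbitrarily small $\varepsilon>0$ for which Alg. 1 divides by zero with probability at least $e^{-C/\varepsilon}$.

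Hence the almost sure version of Thm. 6 of Zanella et al. (2012), conjectured in their Remark 9, is false.

## 7. CONCLUSIONS AND FUTURE WORKS

Under Ass. 1–3, ANRC needs to wait only until local averages of the costs resemble the global one. Global mixing still limits the exponential rate in (4), but it enters the step size only through a logarithm.

It remains open to find the correct logarithmic exponents, and to decide whether a safeguard on the $z_i$ permits large steps for adversarial placements. Directed communications would need new estimates, since our proofs use the symmetry of $\bar P$.

## Appendix A. PROOF OF THEOREM 4

In Appendices A–D we take $x^*=0$. Since $Dg_i(x)[e]=\nabla^3f_i(x)[e,x]$, on $\mathcal B$ we have

$$\sum_ig_i(0)=0,\qquad |Dg_i(x)|\le C|x|,\qquad |g_i(x)-g_i(0)|\le C|x|^2. \tag{5}$$

The same bounds hold on any ball, with constants depending on that ball.

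(a) For $s\in[0,1]$ consider

$$a\mapsto\sum_i\Big[f_i(a+sx_{0,i})-\big\langle s\nabla f_i(x_{0,i})+(1-s)\nabla f_i(0),\,a\big\rangle\Big].$$

Each summand is a convex combination of two strictly convex functions that have minimizers, so it is coercive. The sum therefore has a unique minimizer $a(s)$, characterized by

$$\sum_i\nabla f_i(a(s)+sx_{0,i})=s\sum_i\nabla f_i(x_{0,i}). \tag{6}$$

By the implicit function theorem, $a$ is $C^1$ in $(s,\boldsymbol x_0)$. Also $a(0)=a(1)=0$.

Put $\hat x_i(t)=a(e^{-t})+e^{-t}x_{0,i}$. Then $m:=\dot{\hat x}_i+\hat x_i$ does not depend on $i$. Differentiating (6) gives $\sum_ih_i(\hat x_i)(m-\hat x_i)=-\sum_i\nabla f_i(\hat x_i)$. Hence $m=\hat m$, and $\hat{\boldsymbol x}$ solves (1).

By compactness, $|a(s)|/s$ is bounded uniformly for $\|\boldsymbol x_0\|\le r$, which gives $R$. Under strong convexity, (6) gives

$$\mu|a(s)|\le\frac1N\Big|s\sum_i\nabla f_i(x_{0,i})-\sum_i\nabla f_i(sx_{0,i})\Big|\le s(1+r)M_r .$$

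(b) By (5) there is $C_0$ such that $|\hat m|\le C_0\|\hat{\boldsymbol x}\|^2$ when $\|\hat{\boldsymbol x}\|\le1$. If $\|\hat{\boldsymbol x}\|<\min\{1,1/(2C_0)\}$, the upper right derivative of $\|\hat{\boldsymbol x}\|$ is therefore at most $-\|\hat{\boldsymbol x}\|/(2\beta)$. ∎

## Appendix B. GOSSIP ESTIMATES AND PROOF OF PROPOSITION 5

The matrix $\bar P$ is doubly stochastic and is an average of orthogonal projections. By the definition of $n_*$, its eigenvalues on $\mathbb 1^\perp$ lie in $[0,e^{-1/n_*}]$. By submultiplicativity,

$$\|\bar P^n-J\|\le Ce^{-n/n_*}. \tag{7}$$

The next lemma is a moment form of the spreading phenomenon used by Elboim et al. (2025). We prove it by Nash's method, which Quattropani and Sau (2021) applied to gossip.

**Lemma 12.** Let $p\ge2$ and $1\le n\le k$, and let $q^T$ be a row of $\Phi(k,k-n)-J$. Then
$$(\mathbb E|q|^p)^{1/p}\le(32pN\Delta/n)^{1/4}.$$
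Each row of $\bar P^n-J$ has Euclidean norm at most $\min\{1,(64N\Delta/n)^{1/4}\}$.

*Proof.* We first show that if $q$ is a probability vector minus $\mathbb 1/N$, then

$$q^TAq=\tfrac12\mathbb E(q_{v(1)}-q_{u(1)})^2\ge\kappa|q|^6,\qquad \kappa:=\frac1{128N\Delta}. \tag{8}$$

If $\Delta\ge\tau$, this follows from $q^TAq\ge|q|^2/(2n_*)$ and $|q|\le1$.

Otherwise, let $m=\max_i|q_i|>0$. Suppose it is attained at a positive entry, the other case being symmetric. In the connected graph defining $\Delta$, follow a simple path from that node towards a non-positive entry, and stop at the first entry that is at most $m/2$. The positive entries sum to at most one, so this path has at most $2/m$ edges. Cauchy–Schwarz gives $q^TAq\ge m^3/(16N\Delta)$. Since $|q|^2\le2m$, (8) follows.

The vector in the statement is obtained from some $e_i-\mathbb 1/N$ by applying $n$ independent gossip projections. Let $V_j$ be its squared norm after $j$ of them, and let $\alpha_j=\mathbb EV_j^{p/2}$. As $V_{j+1}\le V_j$,

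$$V_j^{p/2}-V_{j+1}^{p/2}\ge V_j^{p/2-1}(V_j-V_{j+1}).$$

By (8) and Jensen's inequality, $\alpha_j-\alpha_{j+1}\ge\kappa\alpha_j^{1+4/p}$. We may assume $\alpha_n>0$. Convexity then gives $\alpha_{j+1}^{-4/p}-\alpha_j^{-4/p}\ge4\kappa/p$, and summing proves the first claim. The second follows from the case $p=2$, Jensen's inequality and $|q|\le 1$. ∎

*Proof of Prop. 5.* Part (a) follows from (7) and the boundedness of the $w_i$ on $\mathcal B$.

For (b), since $\beta=1$, permuting the agents merely permutes the solution of (1). Fix $n$ and $t$. Each scalar component of $(\bar P^n-J)\boldsymbol w(\hat{\boldsymbol x}(t))$ has the form $\sum_jq_ja_{\pi(j)}$. Here $q^T$ is a row of $\bar P^n-J$, $\pi$ is a uniform permutation, and the $a_j$ are deterministic with $|a_j|\le C$. We may center the $a_j$, since $\sum_jq_j=0$.

The variables $a_{\pi(j)}$ are negatively associated (Joag-Dev and Proschan, 1983). Thus the moment generating function of a sum with weights of one sign is at most that of the corresponding independent sum. Apply Hoeffding's bound to the positive and negative parts of $q$. This gives

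$$\mathbb P\Big(\Big|\sum_jq_ja_{\pi(j)}\Big|>\lambda|q|\Big)\le4e^{-c\lambda^2}.$$

Take a union bound over all components, all $n\le n_*^2$, and all $t$ with $e^{-t/R}\in\{1/n_*,2/n_*,\dots,1\}$. By Lemma 12, with probability at least $1-\delta$, the corresponding norms in (2) are all at most

$$C(N\Delta/n)^{1/4}\log^{1/2}(Nn_*/\delta).$$

By Ass. 3 and (5), $\|\dot{\hat{\boldsymbol x}}(t)\|\le Ce^{-t/R}$. So $\boldsymbol w(\hat{\boldsymbol x}(t))$ is $C$-Lipschitz in the variable $e^{-t/R}$, and the other values of $t$ add at most $C/n_*\le Cn^{-1/2}$. For $n>n_*^2$, (7) bounds the expression in (2) by $C$. ∎

## Appendix C. TRACKING ESTIMATES

In Appendices C and D we assume (3). Taking $c$ small, we may suppose that $\ell$ exceeds any prescribed constant and that

$$\varepsilon(T+\Delta)\ell^{67}\le1. \tag{9}$$

To check (9), put $\ell_1=\log(Nn_*/\delta)$ and write $\varepsilon=c'(T+\Delta)^{-1}\ell_1^{-67}$ with $c'\le c$. Since $T+\Delta\le Cn_*$, we have $\ell\le C\ell_1(1+\log(1/c'))$. The left side of (9) is thus at most $Cc'(1+\log(1/c'))^{67}$.

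Set

$$p=2\ell,\quad \theta=\ell^{-12},\quad n_0=\lceil N(T+\Delta)\ell^{55}\rceil,\quad t_k=\varepsilon k/N,\quad k'=(k-n_0)_+ .$$

Then $t_{n_0}\le2\theta$. Let $\mathcal F_k$ be generated by the first $k$ activations, and let $\mathbb E_k$ denote the conditional expectation given $\mathcal F_k$. We write $\|X\|_p$ for the $L^p$ norm of $|X|$, or of $\|X\|$ if $X$ is an array. Since $N^{1/p}\le e$, we have $\|\boldsymbol\xi\|_p\le e\max_i\|\xi_i\|_p$.

Call a positive non-increasing sequence $W$ an *$\alpha$-weight* if

$$W(s)\le\Big(\frac{1+t_k}{1+t_s}\Big)^{\alpha}e^{2\gamma(k-s)}W(k)\qquad\text{for } s\le k .$$

The ratio in parentheses is at most $\min\{(k+1)/(s+1),\,1+t_{k-s}\}$. For $\alpha\le1/2$ it follows that $W(k')\le CW(k)$.

We shall use $\gamma\le1/(16n_*)$ together with

$$\sum_{n=0}^{k-1}\frac{k+1}{(n+1)(k-n)}\,e^{-n/(4n_*)}\le C(1+\log n_*)\le C\ell. \tag{10}$$

To prove (10), write the fraction as $\frac1{n+1}+\frac1{k-n}$. The first term contributes $O(1+\log n_*)$ and dominates the second when $n<k/2$. The remaining terms contribute at most $e^{-k/(8n_*)}(1+\log k)=O(1+\log n_*)$.

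The *mean response* $\boldsymbol\zeta=\mathcal R\boldsymbol\phi$ to a sequence of arrays $\boldsymbol\phi$ is defined by

$$\boldsymbol\zeta(0)=\boldsymbol\phi(0),\qquad \boldsymbol\zeta(k)=\bar P\boldsymbol\zeta(k-1)+\boldsymbol\phi(k)-\boldsymbol\phi(k-1).$$

Its gain is only logarithmic. This reflects the analyticity of symmetric Markov semigroups (Stein, 1970), and we prove directly the finite-state form that we need.

**Lemma 13.** If $W$ is a $1/2$-weight and $\|\boldsymbol\phi(s)\|\le W(s)$ for all $s\le k$, then $\|(\mathcal R\boldsymbol\phi)(k)\|\le C\ell^2W(k)$.

*Proof.* Fix $i$ and $a\in[-1,1]^N$, and let $F(\lambda)=e_i^T(I-\lambda A)^{n+1}a$. For $\lambda\in[0,2]$ the matrix $I-\lambda A$ is stochastic, so $|F(\lambda)|\le1$. The spectrum of $A$ lies in $[0,1]$, so $|F|\le\sqrt N$ on the complex disc $|\lambda-1|\le1$.

By Cauchy's estimates, the Taylor polynomial of $F$ at $1$ of degree $m=\lceil\log_2N\rceil$ differs from $F$ by at most $\sqrt N2^{-m}\le1$ on $[1/2,3/2]$. It is thus bounded by $2$ there. Bernstein's inequality at the midpoint gives $|F'(1)|\le4m$. Therefore $\|A\bar P^n\|\le4m/(n+1)$.

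Since $A\bar P^n=A\bar P^{\lfloor n/2\rfloor}(\bar P^{\lceil n/2\rceil}-J)$, (7) yields

$$\|A\bar P^n\|\le\frac{C\ell}{n+1}e^{-n/(2n_*)}.$$

By induction, $(\mathcal R\boldsymbol\phi)(k)=\boldsymbol\phi(k)-\sum_{n=0}^{k-1}A\bar P^n\boldsymbol\phi(k-1-n)$. Now apply (10). ∎

We also need the martingale Rosenthal inequality (Hitczenko, 1990). For real martingale differences $D_s$ and $p\ge2$, it gives

$$\Big\|\sum_sD_s\Big\|_p\le Cp\bigg(\Big\|\sum_s\mathbb E_{s-1}D_s^2\Big\|_{p/2}^{1/2}+\Big(\sum_s\mathbb E|D_s|^p\Big)^{1/p}\bigg).$$

**Lemma 14.** Let $X_s$ be adapted, with values in a Euclidean space of dimension at most $d+d^2$, and suppose $|X_s|\le B_sK_s$. Here $B_s$ is $\mathcal F_{s-1}$-measurable with $\|B_s\|_p\le b_s$, and $K_s\ge0$ is a function of $(v(s),u(s))$. If $b_sK_s\le\kappa$ for all $s$ and $\sum_sb_s^2\,\mathbb EK_s^2\le\kappa^2$, then
$$\Big\|\sum_s(X_s-\mathbb E_{s-1}X_s)\Big\|_p\le Cp\kappa .$$

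*Proof.* Apply Rosenthal's inequality to each component. The first term is at most $\kappa$ by Minkowski's inequality. For the second, $\sum_s\mathbb E|D_s|^p\le2^p\sum_sb_s^p\,\mathbb EK_s^p\le(2\kappa)^p$. ∎

The next lemma is the key estimate, and it allows inputs that depend on past activations. It views gossip as a heat flow with martingale noise, as in Sau (2023). The noise is not small at a single agent. We use the last $n_0$ exchanges, which are independent of the earlier noise, to average it out.

**Lemma 15.** Let $S$ be a stopping time and $W$ a $1/4$-weight. Let $\boldsymbol\xi(0)=\boldsymbol\zeta(0)$ be deterministic and, for $1\le k\le S$, let

$$\boldsymbol\xi(k)=P(k)\boldsymbol\xi(k-1)+\boldsymbol a(k),\qquad \boldsymbol\zeta(k)=\bar P\boldsymbol\zeta(k-1)+\boldsymbol a(k).$$

Suppose that $\boldsymbol a(k)$ is adapted and vanishes outside the entry $v(k)$. Suppose also that, for a constant $B$ and all $k\le S$, we have $\|\boldsymbol a(k)\|\le\varepsilon BW(k)$ and $\|\boldsymbol\zeta(k)\|\le BW(k)$. Then

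$$\big\|1_{k\le S}\big(\boldsymbol\xi(k)-\Phi(k,k')\boldsymbol\zeta(k')\big)\big\|_p\le C\theta BW(k).$$

*Proof.* Let $\Lambda=\max_{s\le k}\|1_{s\le S}\boldsymbol\xi(s)\|_p/W(s)$, which is finite. On $\{k\le S\}$, the difference to be bounded equals

$$\sum_{s=k'+1}^k\Phi(k,s)\boldsymbol a(s)+\Phi(k,k')\sum_{s=1}^{k'}\bar P^{k'-s}(P(s)-\bar P)\boldsymbol\xi(s-1)1_{s\le S}. \tag{11}$$

We bound entry $i$ of each term.

*Recent inputs.* The first term is at most $C\varepsilon BW(k)Q$, where $Q=\sum_{s=k'+1}^k\Phi(k,s)_{i,v(s)}$. Reveal the activations backwards in time. Each summand of $Q$ lies in $[0,1]$ and has conditional mean at most $\beta/N$. Hence $\mathbb Ee^Q\le e^{2\beta n_0/N}$, and $\|Q\|_p\le C(n_0/N+p)\le Cn_0/N$. The first term therefore contributes at most $C\theta BW(k)$.

*Earlier noise.* Suppose $k'>0$, and let $q^T$ be row $i$ of $\Phi(k,k')-J$. It is independent of $\mathcal F_{k'}$, and we condition on it. Write $n=k'-s$. Since $J(P(s)-\bar P)=0$, entry $i$ of the second term is $\sum_s(X_s-\mathbb E_{s-1}X_s)$, where

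$$X_s=-\tfrac12\big(b(s)^T\bar P^nq\big)\big(b(s)^T\boldsymbol\xi(s-1)\big)1_{s\le S}.$$

We apply Lemma 14 with $K_s=|b(s)^T\bar P^nq|$, $B_s=1_{s\le S}\|\boldsymbol\xi(s-1)\|$ and $b_s=\Lambda W(s-1)$.

The spectral theorem and the inequality $\lambda(1-\lambda)^n\le1/(n+1)$ on $[0,1]$ give

$$\mathbb EK_s^2=2q^TA\bar P^{2n}q\le\frac2{n+1}e^{-n/n_*}|q|^2 .$$

By (10), $\sum_sb_s^2\,\mathbb EK_s^2\le C\ell\Lambda^2W(k)^2|q|^2$.

Next, $\bar P^nq=(\bar P^{\lceil n/2\rceil}-J)\bar P^{\lfloor n/2\rfloor}q$, so Lemma 12 gives

$$K_s\le C\min\{1,(N\Delta/n)^{1/4}\}\,e^{-n/(2n_*)}|q| .$$

Since $(1+t_{n+1})\min\{1,N\Delta/n\}\le2+\varepsilon\Delta\le3$, it follows that $b_sK_s\le C\Lambda W(k)|q|$.

The conditional $L^p$ norm is thus at most $C\ell^{3/2}\Lambda W(k)|q|$. By Lemma 12, the unconditional norm is at most

$$C\ell^{7/4}(N\Delta/n_0)^{1/4}\Lambda W(k)\le C\theta\Lambda W(k).$$

*Closing the estimate.* We have proved the claimed bound with $B+\Lambda$ in place of $B$. The same bound holds at each earlier time. Since $\Phi$ is stochastic, it follows that $\Lambda\le CB+C\theta(B+\Lambda)$. As $\theta$ is small, $\Lambda\le CB$. ∎

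## Appendix D. PROOFS OF THEOREM 6 AND COROLLARY 7

Put
$$\sigma(k)=e^{-\gamma(k-k_*)_+},\qquad \rho(k)=(1+t_k)^{-1/4}\sigma(k).$$
The sequences $1$, $\rho$ and $\rho\sigma$ are $1/4$-weights, and $\rho^2$ is a $1/2$-weight.

Let $K=1+\max_i\sup_{\mathcal B}|g_i|$. Call a time $k$ *good* if $z_i(k)\succeq\frac\mu2I$ for all $i$ and, in addition:

- for $k\le k_*$, we have $\|\boldsymbol y(k)\|\le K$ and $\|\boldsymbol x(k)-\hat{\boldsymbol x}(t_k)\|\le\ell^{-9}$;
- for $k>k_*$, we have $\|\boldsymbol y(k)\|\le\rho(k)$ and $\|\boldsymbol x(k)\|\le\rho(k)$.

Time $0$ is good. Let $S$ be the first time that is not. Every step $k\le S$ is well defined, with $|m(k)|\le(2/\mu)\|\boldsymbol y(k-1)\|$. Also $\rho(k)\ge c\ell^{-9/4}$ for $k\le k_*+1$. Hence, for all $k\le S$,

$$x_i(k)\in\mathcal B,\qquad \|\boldsymbol x(k)\|\le C\rho(k),\qquad \|\boldsymbol x(k)-\boldsymbol x(k-1)\|\le C\varepsilon\min\{1,\ell^{9/4}\rho(k)\}. \tag{12}$$

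It therefore suffices to prove that $\mathbb P(S<\infty)\le\delta$.

### D.1 The transient: $\mathbb P(S\le k_*)\le\delta/2$

In this subsection $k\le\min(S,k_*)$. Set $\eta=\ell^{-10}$ and

$$\boldsymbol\xi=(\boldsymbol y,\boldsymbol z),\qquad \boldsymbol a(k)=\boldsymbol w(\boldsymbol x(k))-\boldsymbol w(\boldsymbol x(k-1)),\qquad \boldsymbol\zeta=\mathcal R[\boldsymbol w(\boldsymbol x(\cdot))].$$

For the ideal flow, set $\hat{\boldsymbol w}(k)=\boldsymbol w(\hat{\boldsymbol x}(t_k))$ and $\hat{\boldsymbol\zeta}=\mathcal R\hat{\boldsymbol w}$. Let $(\bar g_k,\bar h_k)$ be the average of the entries of $\hat{\boldsymbol w}(k)$. The errors to be controlled are

$$X_k=\|\boldsymbol x(k)-\hat{\boldsymbol x}(t_k)\|,\qquad Y_k=\max_i|y_i(k)-\bar g_k|,\qquad Z_k=\max_i|z_i(k)-\bar h_k| .$$

*Step 1: fluctuations.* Consider the three arrays

$$\boldsymbol\xi(k)-\Phi(k,k')\boldsymbol\zeta(k'),\qquad \sum_{s=1}^k\bar P^{k-s}\big(\boldsymbol a(s)-\mathbb E_{s-1}\boldsymbol a(s)\big),$$

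$$\Big(\sum_{s=1}^k(1-\varepsilon\nu_i/N)^{k-s}\big(x_i(s)-\mathbb E_{s-1}x_i(s)\big)\Big)_i .$$

After multiplication by $1_{k\le S}$, each has $L^p$ norm at most $C\eta$. For the first, use Lemmas 13 and 15 with $W=1$ and $B=C\ell^2$.

For the other two, insert $1_{s\le S}$ in the sums and use Lemma 14 with $b_s=C\varepsilon$. Take $K_s=(\bar P^{k-s})_{i,v(s)}$ and $K_s=1_{v(s)=i}$, respectively. In both cases $K_s\le1$ and $\mathbb EK_s^2\le\beta/N$. The resulting bound is $Cp\sqrt{\varepsilon\ell^9}\le\eta$.

By Markov's inequality, all three arrays are $O(\eta)$ for all $k\le\min(S,k_*)$, outside an event of probability at most $3(k_*+1)e^{-p}\le\delta/2$. We work outside this event. The rest of the subsection is deterministic.

*Step 2: the initial layer.* We have $\|\mathbb E_{s-1}\boldsymbol a(s)\|\le C\varepsilon/N$. So for $k\le2n_0$, Step 1 gives

$$\boldsymbol\xi(k)=\Phi(k,k')\bar P^{k'}\boldsymbol\xi(0)+O(\eta).$$

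The matrix on the right is stochastic. At these times, therefore, $z_i(k)\succeq\frac\mu2I$, $\|\boldsymbol y(k)\|\le K$ and $Y_k+Z_k\le C$.

*Step 3: homogenization of the ideal data.* The increments of $\hat{\boldsymbol w}$ are $O(\varepsilon/N)$. Hence $\hat{\boldsymbol\zeta}(k)=\bar P^{n_0}\hat{\boldsymbol\zeta}(k')+O(\theta)$ for $k\ge n_0$. Moreover,

$$J\hat{\boldsymbol\zeta}=J\hat{\boldsymbol w},\qquad (\bar P^{n_0}-J)\hat{\boldsymbol\zeta}=\mathcal R[(\bar P^{n_0}-J)\hat{\boldsymbol w}].$$

By (2), the last input has norm at most $(NT/n_0)^{1/4}\le\theta$. Lemma 13 now gives

$$\|\hat{\boldsymbol\zeta}(k)-J\hat{\boldsymbol w}(k)\|\le C\eta\qquad\text{for }k\ge n_0. \tag{13}$$

*Step 4: comparison of the drifts.* Let $s<\min(S,k_*)$, and put $\omega_s=e^{-t_s/R}$ and $r_s=\omega_s+\ell^{-9}$. Then $\|\hat{\boldsymbol x}(t_s)\|+|\hat m(t_s)|\le C\omega_s$ and $\|\boldsymbol x(s)\|\le Cr_s$. At step $s+1$,

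$$m(s+1)-\hat m(t_s)=\tilde z_v^{-1}\big[(\tilde y_v-\bar g_s)-(\tilde z_v-\bar h_s)\hat m(t_s)\big].$$

This difference has norm at most $C(Y_s+\omega_sZ_s)$. The same bound holds with $m(s+1)$ replaced by $m_{i,s}:=\mathbb E[m(s+1)\mid\mathcal F_s,\,v(s+1)=i]$. By Taylor's formula,

$$\begin{aligned}
\mathbb E_sx_i(s+1)-x_i(s)&=\frac{\varepsilon\nu_i}N\big(m_{i,s}-x_i(s)\big),\\
\mathbb E_sa_i(s+1)&=\frac{\varepsilon\nu_i}NDw_i(x_i(s))\big[m_{i,s}-x_i(s)\big]+O(\varepsilon^2/N).
\end{aligned} \tag{14}$$

Up to $O(\varepsilon^2/N)$, the increments of $\hat x_i(t_s)$ and $\hat w_i(s)$ are given by the same expressions, with $(\hat x_i,\hat m)$ in place of $(x_i,m_{i,s})$. Summed over $s<k_*$, all these remainders are $O(\varepsilon\ell^9)=O(\eta)$.

In the second line of (14), the true and ideal main terms differ by $\varepsilon\nu_i/N$ times

$$Dw_i(x_i)\big[(m_{i,s}-\hat m)-(x_i-\hat x_i)\big]+\big(Dw_i(x_i)-Dw_i(\hat x_i)\big)[\hat m-\hat x_i].$$

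The $h$-component of this expression is $O(X_s+Y_s+\omega_sZ_s)$. By (5), its $g$-component is $O\big(r_s(X_s+Y_s+\omega_sZ_s)\big)$.

*Step 5: Gronwall's inequality.* Define the non-decreasing sequence

$$I_k=\eta+\frac\varepsilon N\sum_{s<k}\big[r_s(X_s+Y_s)+\omega_sZ_s\big].$$

By Step 2, $I_k\le C\eta$ for $k\le2n_0$. For $k\ge2n_0$, Step 1 and (13) give

$$\boldsymbol\xi(k)-J\hat{\boldsymbol w}(k)=\Phi(k,k')\big(\boldsymbol\zeta(k')-\hat{\boldsymbol\zeta}(k')\big)+O(\eta).$$

Unroll the recursion for $\boldsymbol\zeta-\hat{\boldsymbol\zeta}$, using $\|\bar P\|=1$ and Steps 1 and 4. For $k\ge2n_0$ this yields

$$Y_k\le CI_k,\qquad Z_k\le CI_k+C\frac\varepsilon N\sum_{s<k}(X_s+Y_s).$$

For every $k$, the first line of (14) and Step 1 give

$$X_k\le C\eta+C\max_i\sum_{s<k}\frac{\varepsilon\nu_i}N\Big(1-\frac{\varepsilon\nu_i}N\Big)^{k-1-s}(Y_s+\omega_sZ_s)\le CI_k .$$

Here the times $s<2n_0$ contribute $O(\eta)$, and the weights in the sum add up to at most one.

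For $k\ge2n_0$ we deduce that $Z_k\le C(1+t_k)I_k$, and then that

$$I_{k+1}\le\Big(1+C\frac\varepsilon N\big[r_k+(1+t_k)\omega_k\big]\Big)I_k .$$

Since $\frac\varepsilon N\sum_{k<k_*}[r_k+(1+t_k)\omega_k]\le C$, we obtain $I_k\le C\eta$ throughout.

Thus $X_k\le C\eta<\ell^{-9}$. For $k\ge2n_0$ we also have $Y_k\le1$ and $Z_k\le C/\ell\le\mu/2$. Together with Step 2, this shows that every $k\le\min(S,k_*)$ is good. Hence $S>k_*$.

### D.2 The tail: $\mathbb P(k_*<S<\infty)\le\delta/2$

The estimates below are unconditional: they do not use the event of Sec. D.1. Put $W=\rho\sigma$ and $\bar H=\nabla^2\bar f(0)$.

*Step 1: the registers.* Let $t\to\infty$ in (2), split $\bar P^k-J$ into two halves, and apply (7) to one of them. This gives

$$\|(\bar P^k-J)\boldsymbol w(\boldsymbol 0)\|\le C\min\{1,(\varepsilon T/t_k)^{1/4}\}\,\sigma(k)^2 , \tag{15}$$

where the minimum is read as $1$ at $k=0$. The mean systems corresponding to $\boldsymbol y$ and $\boldsymbol z-\bar H\mathbb 1$ in Lemma 15 are

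$$\begin{aligned}
\boldsymbol\zeta^y(k)&=(\bar P^k-J)\boldsymbol g(\boldsymbol 0)+\mathcal R[\boldsymbol g(\boldsymbol x(\cdot))-\boldsymbol g(\boldsymbol 0)](k),\\
\boldsymbol\zeta^z(k)&=(\bar P^k-J)\boldsymbol h(\boldsymbol 0)+\mathcal R[\boldsymbol h(\boldsymbol x(\cdot))-\boldsymbol h(\boldsymbol 0)](k).
\end{aligned}$$

By (5) and (12), up to time $S$ the two inputs are bounded by $C\rho^2$ and $C\rho$, respectively. For $k\le S$, Lemma 13 and (15) therefore give

$$\|\boldsymbol\zeta^y(k)\|\le C\ell^2W(k),\qquad \|\boldsymbol\zeta^z(k)\|\le C\ell^2\rho(k).$$

When $t_k\ge\ell^9/2$, the first bound improves to $C\ell^{-1/4}W(k)$. This is because $\rho(k)^2=(1+t_k)^{-1/4}W(k)$ and $(\varepsilon T)^{1/4}\le\theta$.

Again by (5) and (12), the increments of the two inputs are at most $C\varepsilon\ell^{9/4}W(k)$ and $C\varepsilon\ell^{9/4}\rho(k)$. Apply Lemma 15 with $B=C\ell^{9/4}$ and with the weights $W$ and $\rho$. For $k\ge k_*$ we obtain

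$$\|1_{k\le S}\boldsymbol y(k)\|_p\le C\ell^{-1/4}W(k),\qquad \|1_{k\le S}(\boldsymbol z(k)-\bar H\mathbb 1)\|_p\le C\ell^{-1/4}\sigma(k). \tag{16}$$

*Step 2: the guesses.* Let $U_k=C_1\ell^{-1/4}W(k)$. By (16), we can choose $C_1\ge1$ so that $(2/\mu)\|1_{k\le S}\boldsymbol y(k)\|_p\le U_k/2$ for $k\ge k_*$. We claim that

$$\|1_{k\le S}x_i(k)\|_p\le U_k\qquad\text{for }k\ge k_*. \tag{17}$$

On $\{k_*\le S\}$ the time $k_*-1$ is good. Hence $\|\boldsymbol x(k_*)\|\le2\ell^{-9}\le U_{k_*}$, which is the base case.

Suppose that (17) holds at $k$. On $\{k+1\le S\}$, the guess $x_i$ changes only if $v(k+1)=i$, and then

$$|x_i(k+1)|\le(1-\varepsilon)|x_i(k)|+\varepsilon(2/\mu)\|\boldsymbol y(k)\| .$$

The choice of $v(k+1)$ is independent of $\mathcal F_k$. Minkowski's inequality and $p\varepsilon\le1$ therefore give

$$\|1_{k+1\le S}x_i(k+1)\|_p^p\le U_k^p\Big(1-\frac{\nu_i}N\big[1-(1-\varepsilon/2)^p\big]\Big)\le U_k^pe^{-p\varepsilon/(4\beta N)} .$$

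The induction closes because
$$\log\frac{U_k}{U_{k+1}}\le\frac{\varepsilon}{4N\ell^9}+2\gamma\le\frac\varepsilon{4\beta N}.$$

*Step 3: conclusion.* If $S=k>k_*$, then $\|\boldsymbol x(k)\|>\rho(k)$, or $\|\boldsymbol y(k)\|>\rho(k)$, or $\|\boldsymbol z(k)-\bar H\mathbb 1\|>\mu/2$. By (16), (17) and Markov's inequality,

$$\mathbb P(S=k)\le3\big(C\ell^{-1/4}\sigma(k)\big)^p\le3e^{-p}\sigma(k).$$

The sum over $k>k_*$ is at most $3e^{-2\ell}/\gamma\le48\beta\delta e^{-\ell}\le\delta/2$. This proves Thm. 6. ∎

*Proof of Cor. 7.* Thm. 4(a) gives Ass. 3, with constants that do not depend on the permutation. Lemma 12 gives $\|\bar P^n-J\|\le\sqrt N(64N\Delta/n)^{1/4}$. Since $\Delta\le d_{\max}\le N$, we get $n_*\le CN^4$. By Prop. 5(b), $T+\Delta\le Cd_{\max}\log^2(N/\delta)$ with probability at least $1-\delta$. Condition on the permutation and apply Thm. 6. ∎

## Appendix E. PROOFS OF PROPOSITIONS 10 AND 11

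*Proof of Prop. 10.* Both costs are $1$-strongly convex, and $\bar f$ does not depend on $N$ or $L$. The claim on $R,\mu,M$ follows from Thm. 4(a). Each edge is activated with probability $1/N$, so $\Delta=1$.

The arrays in (2) are $2L$-periodic. On the non-constant Fourier modes of that period, $A$ has eigenvalues
$$\frac{1-\cos(\pi j/L)}N\ge\frac{2j^2}{NL^2},\qquad 1\le j\le L.$$
The norm in (2) is therefore at most $C\min\{1,\sum_{j\ge1}e^{-2nj^2/(NL^2)}\}$. This gives $T\le CL^2$.

Now let $\varepsilon=L^{-2}$. For both costs, $h$ and $g-3h$ depend only on $\min(x,2)$. The first is non-increasing and the second is non-decreasing, since $(g-3h)'=(x-3)h'$. Initially $\boldsymbol y=3\boldsymbol z$. By induction, the following hold as long as all the $z_i$ are positive:

- $y_i\ge3z_i$, so every target $m(k)$ is at least $3$;
- $\min(x_i,2)$ is non-decreasing in time;
- the tracking increments of $\boldsymbol z$ are non-positive, so $z_i\le H$.

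Until some guess exceeds $1$, every target equals $3$.

Let $k_1=\lceil NL^2/4\rceil$ and $k_2=2NL^2$. By Chernoff's bound, with probability $1-o(1)$ every agent wakes up at most $L^2/3$ times by step $k_1$ and at least $3L^2/2$ times by step $k_2$. Suppose that this happens and that all the $z_i$ stay positive up to $k_2$. Then all guesses are at most $1$ up to $k_1$. At $k_2$ they are all at least $3(1-e^{-3/2})>2$.

Number the agents so that $\psi_i=\sin(\pi(i-\frac12)/L)$ is positive on the $A$-arcs. Then $\bar P\psi=(1-\lambda)\psi$ with $2\le\lambda NL^2\le5$. Put $\Theta(k)=\psi^T\boldsymbol z(k)/N$. We have

$$\Theta(0)=\frac{H-1}{2L\sin(\pi/(2L))}\ge\frac{H-1}\pi,\qquad \Theta(k)=(1-\lambda)\Theta(k-1)+D_k-G_k .$$

Here $D_k=\psi^T(P(k)-\bar P)\boldsymbol z(k-1)/N$, and $G_k\ge0$ is the contribution of the tracking step. Under our suppositions, $G_k=0$ for $k\le k_1$ and $\sum_{k\le k_2}G_k=\Theta(0)$.

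When stopped at the first loss of positivity, the $D_k$ are martingale differences bounded by $\pi H/(NL)$. So $\sum_{k\le k_2}(1-\lambda)^{k_2-k}D_k$ has variance $O(1/N)$. Outside a further event of probability $o(1)$, and for large $N$,

$$\Theta(k_2)\le\Theta(0)\big[(1-\lambda)^{k_2}-(1-\lambda)^{k_2-k_1}\big]+\tfrac12\le-\frac{H-1}{2\pi e^{11}}+\tfrac12<-2 .$$

The middle inequality uses $(1-\lambda)^{k_2}\ge e^{-11}$ and $(1-\lambda)^{-k_1}-1\ge\lambda k_1\ge1/2$.

On the other hand, positivity and conservation of mass give
$$|\Theta(k_2)|\le\frac1N\sum_iz_i(k_2)=\frac1N\sum_ih_i(x_i(k_2))=1 .$$
This is a contradiction. Hence positivity is lost by step $k_2$ with probability $1-o(1)$. ∎

*Proof of Prop. 11.* Consider the schedule in which $(v,u)=(3,1)$ at the first step and $(v,u)=(1,2)$ afterwards. After the first step, the sums $z_1+z_2$ and $y_1+y_2$ change only through the increments of agent 1. With $F(x)=7e^x-2x-7/2$, direct computation gives

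$$z_1+z_2=F'(x_1),\qquad y_1+y_2=x_1F'(x_1)-F(x_1).$$

Each later step thus has denominator $F'(x_1)/2$ and performs $x_1\leftarrow x_1-\varepsilon F(x_1)/F'(x_1)$.

We have $\min F=2\log(7/2)-3/2>1$, and $0<F'\le5$ on $(-\log(7/2),0]$. While the denominators are positive, $x_1$ therefore decreases by at least $\varepsilon/5$ per step. So for every $\varepsilon\in(0,1)$, one of the first $\lceil8/\varepsilon\rceil$ of these denominators is non-positive.

Fix $\varepsilon'\in(0,1)$ and $n=\lceil8/\varepsilon'\rceil$. Consider the set of $\varepsilon\in[0,\varepsilon']$ for which the first $n$ denominators are positive. It is relatively open, contains $0$ and does not contain $\varepsilon'$. Let $\varepsilon>0$ be the least point outside it. By continuity, the first non-positive denominator for this $\varepsilon$ equals zero.

That denominator occurs within $\lceil8/\varepsilon\rceil$ repetitions of $(1,2)$. The required initial part of the schedule has probability at least $\frac13\,6^{-\lceil8/\varepsilon\rceil}$. Since $\varepsilon'$ was arbitrary, the claim follows. ∎
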